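\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[1]{\left\langle#1\right\rangle}
\newcommand{\OO}[1]{{\cal O}\left(#1\right)}
\newcommand{\prox}{\operatorname{prox}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\summ}{\sum_{n=1}^N}
\newcommand{\sumq}{\sum_{n=1}^Q}
\newcommand{\sumb}{\sum_{n=N+1}^Q}
\newcommand{\sumj}{\sum_{j=1}^J}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bg}{\bm g}
\newcommand{\bs}{\bm s}
\newcommand{\hk}{\hat\kappa}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}
\title{Accelerated Byzantine-Resilient Federated Learning Up to the Breakdown Point}
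\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth and strongly convex federated learning over heterogeneous datasets when some workers send arbitrary messages. The fault-resilient proximal gradient (FRPG) algorithm of Dong \emph{et al.} approaches an error floor of a penalized problem at rate ${\cal O}(1/K)$ in $K$ rounds, even with exact gradients. Under the same assumptions, we give an accelerated (A) FRPG algorithm that converges linearly, apart from a sampling term, to the smallest floor that any algorithm can guarantee. We then turn to the unpenalized problem with condition number $\kappa$. There, known methods remain accelerated only if the fraction of faulty workers vanishes as $\kappa$ grows, unless the dissimilarity of the local gradients is nearly uniformly bounded. We develop a reweighted (R) FRPG algorithm that, with exact local gradients, needs $\tilde{\cal O}(\sqrt\kappa)$ rounds for every fixed fraction below the breakdown point. Its error is within any prescribed factor $1+\epsilon$ of a floor that we show to be minimax optimal, constant included.
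\end{abstract}

\section{Introduction}
In federated learning, a server and $Q$ workers train a model while the data stay with the workers \cite{Konecny}. The server therefore has to rely on messages that it cannot verify. If $B$ of the workers are faulty (Byzantine) and the datasets are heterogeneous, then a faulty worker can pass for an unusual reliable one. The result is an error floor, which becomes infinite once $B/Q$ reaches a critical value called the breakdown point.

Communication is the other main cost. Without faults, Nesterov's acceleration lowers the number of rounds from the order of the condition number $\kappa$ to the order of $\sqrt\kappa$ \cite{Nesterov}. Momentum also amplifies corrupted messages, so one may expect to pay for it with a higher floor or with fewer tolerated faults. This work shows that neither payment is necessary.

\subsection{Related Works}
\textbf{Penalty-based resilient learning}.
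Robust stochastic aggregation \cite{RSA} gives each worker its own model and ties it to the server model by a Lipschitz penalty. Dong \emph{et al.} \cite{FRPG} added momentum and obtained FRPG. After $K$ rounds, their main theorem bounds the penalized objective gap by
\begin{equation}\label{eq:old}
\OO{\frac{\lambda^2B^2G}{\delta_0}+\frac{C_0}{K^2}
+\frac1K\Big(\frac{\lambda^2Q^2G}{\delta_0}+\summ\frac{\sigma_n^2}{\delta_n}\Big)}
\end{equation}
where $C_0$ depends on the initialization and the other symbols are defined in Section II. Their local variant, LFRPG, uses $T$ samples per round, but the $1/K$ term of its bound does not decrease with $T$. Recently, Dong \cite{Dong26} extended FRPG to compressed and lazy uploads, with the same $1/K$ rate and the explicit floor $\lambda^2B^2G/\delta_0$.

\textbf{Aggregation-based resilient learning}.
A second approach minimizes the average loss $\bar f$ of the reliable workers by aggregating gradients robustly \cite{Bucketing,NNM,Allouah,Ruan}. In the standard model, the variance of the reliable gradients is at most $\zeta^2+\chi^2\|\nabla\bar f\|^2$. Allouah \emph{et al.} \cite{Allouah} showed that resilience requires $B/Q<1/(2+\chi^2)$. For $\mu$-strongly convex $\bar f$, they also showed that an objective gap of $S_*^2/(8\mu)$ is unavoidable, where
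\begin{equation}\label{eq:Sstar}
S_*^2:=\frac{B\zeta^2}{Q-(2+\chi^2)B}.
\end{equation}
When $B/Q$ is a sufficiently small constant fraction of the breakdown point, robust gradient descent attains this order in $\tilde{\cal O}(\kappa)$ rounds \cite{Allouah}.

\textbf{Acceleration under faults}.
Accelerated robust methods were given in \cite{Jambulapati} for regression and in \cite{Shi} for $\chi=0$. The closest work is by Gaucher, Dieuleveut and Hendrikx \cite{Gaucher}. They view the aggregate as an inexact gradient whose squared relative error is $\alpha=\nu\chi^2$, where $\nu\ge B/(Q-2B)$ depends on the aggregation rule. They obtain acceleration with an order-optimal floor when $\alpha={\cal O}(\kappa^{-1/2})$, and they single out the relative error as a major obstacle. For such an oracle, the best upper bounds reported in \cite{VG} are of order $\sqrt\kappa+\alpha\kappa$ \cite{VTG,Tyurin}. Moreover, Vasin and Gasnikov \cite{VG} proved that, for fixed $\alpha\in(0,1)$, linear-span methods need order $\kappa^{c}$ oracle calls with $c=\pi/(2\pi-2\arcsin\sqrt\alpha)>1/2$. Thus, when $\chi>0$, this reduction cannot give acceleration for a fixed fraction of faulty workers.

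\subsection{Contributions}
We avoid the reduction to a relative-error oracle by building on the penalized formulation. The results are the following.
\begin{itemize}
\item Under the assumptions of \cite{FRPG}, AFRPG replaces \eqref{eq:old} by the floor $\lambda^2B^2G/(2\delta_0)$, a transient that decays at an accelerated linear rate, and a sampling term of order $1/(KT)$. The term in $\lambda^2Q^2G$ disappears (Theorem~\ref{th:1}).
\item For the unpenalized problem with exact gradients, RFRPG reaches the gap $(1+\epsilon)^2S_*^2/(2\mu)$ at a linear rate for every $B/Q<1/(2+\chi^2)$. For fixed $\epsilon$ and a fixed relative margin from the breakdown point, it needs $\tilde{\cal O}(\sqrt\kappa)$ rounds, with one gradient per worker per round and only logarithmic dependence on $Q$ (Theorem~\ref{th:2}). To our knowledge, the best previous bound for fixed $\chi>0$ and fixed $B/Q$ is $\tilde{\cal O}(\kappa)$.
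\item Both floors are optimal including their constants, the second one whenever $\kappa\ge1+\chi^2$ (Theorem~\ref{th:3}). In that range, this raises the lower bound of \cite{Allouah} by a factor of four.
\end{itemize}

Section II states the two problems. Sections III and IV develop AFRPG and RFRPG, Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendices.

\emph{Notation.}
We write $\norm{\cdot}$ and $\inp{\cdot,\cdot}$ for the Euclidean norm and inner product, $\partial$ for the subdifferential, and $\prox_f(w):=\argmin_x\{f(x)+\frac12\norm{x-w}^2\}$. Bold letters stack the vectors of several nodes, and $\tilde{\cal O}$ hides logarithmic factors. Table~\ref{tab} collects the main symbols.

\begin{table}[ht]
\centering
\caption{Nomenclature}\label{tab}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$Q$, $N$, $B$ & Numbers of all, reliable, and faulty workers\\
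$\lambda$, $p_n$, $\sqrt G$ & Penalty weight, penalty, and its Lipschitz constant\\
$F$, $\bu^*$ & Penalized objective and its minimizer\\
$\bar f$, $w^*$ & Average reliable loss and its minimizer\\
$\hk$, $\kappa$ & Condition numbers of the penalized and unpenalized problems\\
$\zeta$, $\chi$, $\gamma$ & Dissimilarity parameters and margin from the breakdown point\\
${\cal E}$, $S_*$ & Error floors of the two problems\\
$\pi_n$, $q_n$ & Weight of worker $n$, and $1-\pi_n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem statement}
In each slot (communication round), every worker uploads one vector in $\R^d$ and the server broadcasts one. A fixed set of $N=Q-B$ workers is reliable. The server does not know this set, and we index it by $n=1,\ldots,N$ only in the analysis. The faulty workers may collude, observe everything up to and including the current slot, and upload arbitrary vectors.

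Reliable worker $n$ has the loss $f_n(w)=\E_{x_n}[f(w;x_n)]$. The \emph{penalized problem} of \cite{RSA,FRPG} is to minimize
\begin{equation}\label{eq:F}
F(\bw):=f_0(w_0)+\summ\big(f_n(w_n)+\lambda p_n(w_0-w_n)\big)
\end{equation}
over $\bw=(w_0,\ldots,w_N)$, where $f_0$ is a regularizer held by the server. We denote the minimizer by $\bu^*$.

\begin{assumption}[Smoothness]\label{as:1}
The function $f_0$ is differentiable, and $\nabla f_n$ is $L_n$-Lipschitz for $n=1,\ldots,N$.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:2}
For $n=0,\ldots,N$, $f_n$ is $\delta_n$-strongly convex with $\delta_n>0$.
\end{assumption}

\begin{assumption}[Penalty]\label{as:3}
For $n=1,\ldots,Q$, $p_n$ is convex and $\sqrt G$-Lipschitz.
\end{assumption}

\begin{assumption}[Sampling Noise]\label{as:4}
Given the past, each sampled gradient of reliable worker $n$ is unbiased and has variance at most $\sigma_n^2$.
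\end{assumption}

These are the assumptions of \cite{FRPG}, except that we need neither a Lipschitz gradient of $f_0$ nor differentiable penalties.

The \emph{unpenalized problem} is to minimize $\bar f(w):=\frac1N\summ f_n(w)$, with minimizer $w^*$. For it, we replace Assumptions \ref{as:1}--\ref{as:4} by the next two.

\begin{assumption}[Losses]\label{as:5}
For $n=1,\ldots,N$, $f_n$ is convex, $\nabla f_n$ is $L$-Lipschitz, and worker $n$ evaluates $\nabla f_n$ exactly. The average $\bar f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$.
\end{assumption}

\begin{assumption}[Gradient Dissimilarity \cite{Allouah}]\label{as:6}
For all $w\in\R^d$,
\[
\frac1N\summ\norm{\nabla f_n(w)-\nabla\bar f(w)}^2\le\zeta^2+\chi^2\norm{\nabla\bar f(w)}^2 .
\]
Moreover, $B\ge1$ and $\gamma:=1-(1+\chi^2)B/N>0$.
\end{assumption}

The condition $\gamma>0$ is equivalent to the necessary condition $B/Q<1/(2+\chi^2)$, and \eqref{eq:Sstar} reads $S_*^2=B\zeta^2/(\gamma N)$.

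\section{Accelerated Fault-Resilient Proximal Gradient}
FRPG moves the server model before it sees the current penalty gradients. Its analysis consequently treats these gradients as noise, even those of the reliable workers. AFRPG instead takes one proximal step in all the models jointly.

\subsection{Algorithm}
Let $\hk\ge\max_{1\le n\le N}L_n/\delta_n$ be known. The server holds a number $\delta_n>0$ for every worker, which may be arbitrary for a faulty one. It does not need to know $B$.

In slot $k$, reliable worker $n$ forms
\begin{subequations}\label{eq:up}
\begin{align}
u_{n,k}&=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1}\\
y_{n,k}&=(1-\beta_k)v_{n,k-1}+\beta_k\big(u_{n,k}-h_{n,k}/\delta_n\big)\label{eq:y}
\end{align}
\end{subequations}
where $\beta_k$ is a stepsize and $h_{n,k}$ averages $T\ge1$ sampled gradients at $u_{n,k}$. From the uploads $y_{n,k}$, the server computes
\begin{equation}\label{eq:server}
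v_{0,k}\in\argmin_{v_0}\Big\{f_0(v_0)+\sumq\min_{v_n}\Big[\lambda p_n(v_0-v_n)+\frac{\delta_n}{2\beta_k}\norm{v_n-y_{n,k}}^2\Big]\Big\}.
\end{equation}
The inner minimizers and the new models are
\begin{subequations}\label{eq:down}
\begin{align}
v_{n,k}&=v_{0,k}-\prox_{\lambda\beta_kp_n/\delta_n}(v_{0,k}-y_{n,k}),&&n\ge1\\
w_{n,k}&=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k},&&n\ge0 .
\end{align}
\end{subequations}
The $n$th inner minimum in \eqref{eq:server} is a Moreau envelope, whose gradient at $v_{0,k}$ is $g_{n,k}:=(\delta_n/\beta_k)(v_{n,k}-y_{n,k})$. The optimality conditions are therefore
\begin{equation}\label{eq:kkt}
g_{n,k}\in\lambda\,\partial p_n(v_{0,k}-v_{n,k}),\qquad
\nabla f_0(v_{0,k})+\sumq g_{n,k}=0 .
\end{equation}
In particular, $\norm{g_{n,k}}\le\lambda\sqrt G$ whatever worker $n$ uploads.

\begin{algorithm}[t]\small
\caption{AFRPG Algorithm}\label{alg:1}
\begin{algorithmic}[1]
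\State \textbf{Initialize}: deterministic $v_{n,0}=w_{n,0}$ at the server and the workers
\For{$k=1,\ldots,K$}
\State Reliable workers upload $y_{n,k}$ from \eqref{eq:up}; faulty workers upload arbitrary vectors
\State The server computes $v_{0,k}$ from \eqref{eq:server} and broadcasts it
\State The server and the reliable workers apply \eqref{eq:down}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The three-sequence recursion is a standard accelerated composite scheme \cite{Tseng,GL}, and the stepsizes below follow \cite{Stich}. What we add is the use of the joint step, which lets the strong convexity of $f_0$ absorb the attack in the slot where it occurs. The traffic per slot is that of FRPG. The server does more work, since \eqref{eq:server} is a $d$-dimensional convex program, although it involves no data.
\end{remark}

\subsection{Convergence analysis}
Let $\Delta_{n,k}:=h_{n,k}-\nabla f_n(u_{n,k})$ for $n=1,\ldots,N$, let $\norm{\bw}_\delta^2:=\summ\delta_n\norm{w_n}^2$, and set
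\[
{\cal E}:=\frac{\lambda^2B^2G}{2\delta_0},\qquad
\Phi_k:=F(\bw_k)-F(\bu^*)+\frac12\norm{\bv_k-\bu^*}_\delta^2 .
\]

\begin{lemma}\label{le:1}
Under Assumptions \ref{as:1}--\ref{as:3}, if $0<\beta_k\le1/(2\sqrt{\hk})$, then on every sample path
\begin{equation}\label{eq:step}
\Phi_k\le(1-\beta_k)\Phi_{k-1}+\beta_k{\cal E}
+\summ\Big(\beta_k\inp{\Delta_{n,k},u_n^*-v_{n,k-1}}+\frac{\beta_k^2}{\delta_n}\norm{\Delta_{n,k}}^2\Big).
\end{equation}
If no worker is faulty, \eqref{eq:step} also holds for $f_0=0$, with ${\cal E}=0$ and any minimizer $\bu^*$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:1}.
\end{IEEEproof}

\begin{theorem}[Convergence of AFRPG]\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and take
\[
\beta_k=\frac{2}{4\sqrt{\hk}+\max\{0,k-\lceil K/2\rceil\}} .
\]
Then, for every $B$ and every attack,
\begin{equation}\label{eq:th1}
\E F(\bw_K)-F(\bu^*)\le\frac{\lambda^2B^2G}{2\delta_0}
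+2e^{-K/(4\sqrt{\hk})}\big(F(\bw_0)-F(\bu^*)\big)
+\frac{8}{KT}\summ\frac{\sigma_n^2}{\delta_n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:2}.
\end{IEEEproof}

With exact gradients or a large enough $T$, AFRPG comes within $\xi$ of its floor in ${\cal O}(\sqrt{\hk}\ln(1/\xi))$ rounds. The bounds of \cite{FRPG,Dong26} require order $\lambda^2Q^2G/(\delta_0\xi)$ rounds to come within $\xi$ of theirs.

The floor in \eqref{eq:th1} grows with $\lambda$, while a small $\lambda$ can move $u_0^*$ far from the minimizer of the unpenalized loss. The next section resolves this tension.

\section{Reweighted Fault-Resilient Proximal Gradient}
RFRPG calls AFRPG repeatedly on weighted losses. A consistency test forces every worker to behave like a fixed convex function. A search over $\lambda$ then finds a penalty that only a small weight of workers saturates. Finally, the workers with large penalty gradients lose weight.

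\subsection{Algorithm}
The server knows $B$, the constants in Assumptions \ref{as:5} and \ref{as:6}, a point $z_0$, and $R>0$ with $\norm{z_0-w^*}\le R$. For an accuracy $\epsilon\in(0,1]$, it sets
\begin{equation}\label{eq:par}
\theta=\frac{\gamma\epsilon}{12},\qquad\delta=\theta\mu,\qquad\hk=1+\frac L\delta,\qquad
J=\Big\lceil\frac{192}{\theta^5}\ln\frac{eQ}{B}\Big\rceil .
\end{equation}
The algorithm proceeds in \emph{stages}, each made of $J$ \emph{frames}. Stage $t$ has the center $z=z_{t-1}$, the scale $r_t=2^{-t}\mu R$, and the parameters
\begin{equation}\label{eq:stage}
\eta=\frac{\theta r_t}{3\sqrt J},\quad
M=\sqrt N\zeta+2\kappa(S_*+r_t),\quad
K=1+\Big\lceil4\sqrt{\hk}\ln\frac{12\hk\sqrt{NJ}M}{\eta}\Big\rceil .
\end{equation}
It works with the regularized losses $\hat f_n(w):=f_n(w)+\frac\delta2\norm{w-z}^2$.

\textbf{Runs}.
Given weights $\pi_n\in(0,1)$ and $\lambda>0$, a \emph{run} consists of $K$ slots of AFRPG with $f_0=0$, losses $\pi_n\hat f_n$, moduli $\delta_n=\pi_n\delta$, and penalties $p_n=\pi_n\norm{\cdot}$. All models start at $z$, and $\beta_k=\beta:=1/(2\sqrt{\hk})$. The weights cancel in the updates of the workers. A worker now uploads $\nabla f_n(u_{n,k})$, from which the server reproduces all of that worker's sequences. The run returns
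\[
\hat w:=v_{0,K},\qquad g_n:=g_{n,K}/\pi_n=(\delta/\beta)(v_{n,K}-y_{n,K}),\quad n=1,\ldots,Q .
\]
Let $\norm{\bg}_\pi^2:=\sumq\pi_n\norm{g_n}^2$. We call the run \emph{light} if $\norm{\bg}_\pi^2\le\theta B\lambda^2$.

\textbf{Consistency test}.
For each worker, the server lists the pairs $(u^a,h^a)$, $a=1,2,\ldots$, of query points and reported gradients over all the runs of the stage. Note that $u^1=z$. A new report is accepted if the extended list satisfies $\|h^1\|\le M$ and admits scalars $c^a$ with
\begin{equation}\label{eq:test}
c^a\ge c^b+\inp{h^b,u^a-u^b}+\frac1{2L}\norm{h^a-h^b}^2\qquad\text{for all }a,b .
\end{equation}
This is a linear feasibility problem. At the first failure, the server discards the report and uses the accepted list to form
\begin{equation}\label{eq:phi}
\varphi(h):=\max_a\Big\{\inp{u^a,h}-c^a+\frac1{2L}\norm{h-h^a}^2\Big\}.
\end{equation}
From that slot to the end of the stage, it substitutes the gradients of the convex conjugate $\varphi^*$ for the reports of this worker. If the accepted list is empty, it substitutes zero.

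\textbf{Choice of $\lambda$}.
In each frame, the server performs a binary search over
\begin{equation}\label{eq:grid}
\lambda^{(i)}=8\eta\sqrt{\frac{N}{\theta B}}\Big(1+\frac1{8\hk}\Big)^i,\qquad i=0,\ldots,I
\end{equation}
where $I$ is the first index with $\lambda^{(I)}\ge3\hk M\sqrt{N/(\theta B)}$. It looks for an index $i$ whose run is light, and such that either $i=0$ or the run at $i-1$ is not light.

\textbf{Reweighting}.
Let $q_n:=1-\pi_n$ and $o_n:=q_n/\pi_n$. With the output of the selected run, the server updates
\begin{equation}\label{eq:mw}
o_n\leftarrow c\,o_n(1+b_n),\qquad b_n:=\frac{\theta^2\pi_n\rho_n}{q_n+\theta},\qquad\rho_n:=\frac{\norm{g_n}^2}{\lambda^2}
\end{equation}
where $c>0$ is the unique number for which the new weights satisfy $\sumq q_n=B$. Algorithm~\ref{alg:2} puts the steps together.

\begin{algorithm}[t]\small
\caption{RFRPG Algorithm}\label{alg:2}
\begin{algorithmic}[1]
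\For{$t=1,2,\ldots$}
\State Broadcast $z=z_{t-1}$, set \eqref{eq:stage}, clear the lists, and set $\pi_n=N/Q$ for all $n$
\For{$j=1,\ldots,J$}
\State Execute the run at $\lambda^{(I)}$, and set $(i_-,i_+)=(-1,I)$
\While{$i_+-i_->1$}
\State Execute the run at $\lambda^{(i)}$, where $i=\lfloor(i_-+i_+)/2\rfloor$
\State Set $i_+=i$ if the run is light, and $i_-=i$ otherwise
\EndWhile
\State Select the stored run at $\lambda_j:=\lambda^{(i_+)}$, and call its model $\hat w_j$
\State Update the weights by \eqref{eq:mw}
\EndFor
\State Output $z_t=\sumj\omega_j\hat w_j$, where $\omega_j=\lambda_j^{-2}/W$ and $W=\sumj\lambda_j^{-2}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients come from earlier work. Condition \eqref{eq:test} and the interpolant $\varphi^*$ are due to Taylor, Hendrickx and Glineur \cite{THG}. Workers are screened by smoothness in \cite{Kardam}, and gradient attacks are related to data poisoning in \cite{Farhadkhani}. Alternating between fitting and downweighting is the scheme of \cite{CSV,Sever}, where \cite{CSV} also couples individual models, and regret analyses of such filters appear in \cite{HLZ,ZJS}. The stages are proximal point iterations \cite{Rockafellar}. The new elements are the calibrated penalty, which makes the number of frames logarithmic in $Q$, and the pairing of \eqref{eq:mw} with inequality \eqref{eq:key} below, which gives the exact constant.
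\end{remark}

\subsection{Convergence analysis}
The next three lemmas concern one stage, with the parameters \eqref{eq:par} and \eqref{eq:stage}. They presuppose Assumption~\ref{as:5} and
\begin{equation}\label{eq:M}
\norm{\nabla f_n(z)}\le M,\qquad n=1,\ldots,N
\end{equation}
which is verified in the proof of Theorem~\ref{th:2}.

\begin{lemma}\label{le:2}
No report of a reliable worker is rejected. For every execution of the stage, there are convex functions $f_{N+1},\ldots,f_Q$ with $L$-Lipschitz gradients and $\norm{\nabla f_n(z)}\le M$, such that each vector that the server uses for worker $n$ equals $\nabla f_n$ at the query point.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:3}.
\end{IEEEproof}

\begin{lemma}\label{le:3}
Suppose that $\sumq\pi_n=N$ and $\min_n\pi_n\ge1/(2J)$ in a frame. The selected run $(\lambda,\hat w,\bg)$ has the following properties.
\begin{enumerate}
\item[(a)] $\sumq\pi_ng_n=0$, and $\norm{g_n}\le\lambda$ for all $n$.
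\item[(b)] For each $n\le N$, there is $a_n$ with $\|a_n-\nabla\hat f_n(\hat w)\|\le\eta$ and $\inp{a_n-g_n,g_n}\ge0$. If $a_n\ne g_n$, then $\norm{g_n}=\lambda$.
\item[(c)] The run is light, and either $\lambda=\lambda^{(0)}$ or $\norm{\bg}_\pi^2\ge\theta B\lambda^2/4$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:4}.
\end{IEEEproof}

The next lemma is the core of the analysis. It does not use the dissimilarity inequality.

\begin{lemma}\label{le:4}
Define $\hat S,\hat P\ge0$ by
\[
\hat S^2:=\sumj\omega_j\Big\|\frac1N\summ\nabla\hat f_n(\hat w_j)\Big\|^2,\qquad
\hat P^2:=\sumj\frac{\omega_j}{N}\summ\big\|\nabla\hat f_n(\hat w_j)\big\|^2 .
\]
Then $\hat S\le(1+2\theta)\sqrt{B/N}\,\hat P+\theta r_t$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:5}.
\end{IEEEproof}

\begin{theorem}[Convergence of RFRPG]\label{th:2}
Let Assumptions \ref{as:5} and \ref{as:6} hold, and let $\epsilon\in(0,1]$. For every attack, the models of each stage $t\ge1$ satisfy
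\begin{equation}\label{eq:th2}
S_t:=\Big(\sumj\omega_j\norm{\nabla\bar f(\hat w_j)}^2\Big)^{1/2}\le(1+\epsilon)S_*+2^{-t}\mu R
\end{equation}
and the output satisfies
\begin{equation}\label{eq:th2b}
\norm{z_t-w^*}\le\frac{S_t}{\mu},\qquad\bar f(z_t)-\bar f(w^*)\le\frac{S_t^2}{2\mu}.
\end{equation}
For any $\xi>0$ with $\epsilon S_*\le\xi<\mu R$, the bound $S_t\le(1+\epsilon)S_*+\xi$ is reached within
\begin{equation}\label{eq:rounds}
\OO{\frac{\sqrt\kappa}{(\gamma\epsilon)^{11/2}}\,\ln^3\!\Big(\frac{\kappa Q}{\gamma\epsilon}\Big)\ln\frac{2\mu R}{\xi}}
\end{equation}
communication rounds, where the hidden constant is absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:6}.
\end{IEEEproof}

For example, let $\chi=1$ and $B/Q=0.3$. Then $\alpha\ge3/4$ for every aggregation rule, so the oracle-based bounds of Section I are at best linear in $\kappa$, whereas \eqref{eq:rounds} is $\tilde{\cal O}(\sqrt\kappa)$. As a second example, Assumption~\ref{as:5} alone implies the dissimilarity inequality with $\chi^2=2\kappa-1$ and $\zeta^2=\frac2N\summ\norm{\nabla f_n(w^*)}^2$ \cite[Prop.~1]{Allouah}. Hence RFRPG is accelerated whenever $B/N\le1/(4\kappa)$, while the corresponding fraction in \cite{Gaucher} is of order $\kappa^{-3/2}$.

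\begin{remark}
The value of $\zeta$ is used only to guarantee \eqref{eq:M}. Given instead a bound $M_0\ge\mu R$ on the norms of the reliable gradients at $z_0$, one can take $M=M_0+L\norm{z-z_0}$. This leaves \eqref{eq:th2} unchanged and affects only the logarithms in \eqref{eq:rounds}.
\end{remark}

\begin{remark}
We assume that each reliable loss is smooth, as in \cite{FRPG,Shi}, whereas \cite{Allouah,Gaucher} need only a smooth average. We also count rounds and local gradients only: the server stores the reports of a stage and is assumed to solve its convex subproblems exactly. The constant and the exponent of $\gamma\epsilon$ in \eqref{eq:rounds} are large. When $\alpha={\cal O}(\kappa^{-1/2})$ and an order-optimal floor suffices, the method of \cite{Gaucher} is simpler and has fewer logarithmic factors.
\end{remark}

\section{Lower Bounds}
We now show that neither floor can be lowered. The argument uses three groups of workers, as in \cite{Allouah}, with losses chosen to give the exact constants.

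\begin{theorem}[Optimality of the Floors]\label{th:3}
Consider any algorithm, possibly randomized, that knows $B$ and uses any number of rounds.
\begin{enumerate}
\item[(a)] Let $1\le B\le N$. For some instance of Assumptions \ref{as:1}--\ref{as:4} with quadratic losses, Huber penalties and no noise, and for some attack, the output $\bw$ has $\E F(\bw)-F(\bu^*)\ge\lambda^2B^2G/(2\delta_0)$.
\item[(b)] Let $B\ge1$, $\gamma>0$, $\kappa\ge1+\chi^2$ and $\mu R\ge S_*$. For some instance of Assumptions \ref{as:5} and \ref{as:6} with $\norm{z_0-w^*}\le R$, and for some attack, the output $w$ has
\[
\E\norm{\nabla\bar f(w)}^2=\mu^2\,\E\norm{w-w^*}^2=2\mu\big(\E\bar f(w)-\bar f(w^*)\big)\ge S_*^2 .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:7}.
\end{IEEEproof}

The factor $\sqrt\kappa$ in \eqref{eq:rounds} is also necessary for linear-span methods. If all workers hold Nesterov's worst-case quadratic, then $\zeta=0$ is admissible and each slot reveals only one new coordinate. For large $\kappa$, order $\sqrt\kappa\ln(\mu R/\xi)$ slots are then required \cite[Thm.~2.1.13]{Nesterov}.

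\section{Conclusions}
A joint proximal step gives penalty-based resilient learning an accelerated linear rate and the optimal floor. Combined with a consistency test and reweighting, it also solves the unpenalized problem to near-minimax error in $\tilde{\cal O}(\sqrt\kappa)$ rounds, at any fixed fraction of faulty workers below the breakdown point. The results are theoretical, and we report no experiments. Extending Theorem~\ref{th:2} to sampled gradients and reducing its dependence on $\gamma\epsilon$ remain open.

\appendices
\section{Proof of Lemma \ref{le:1}}\label{ap:1}
Write $\beta=\beta_k$ and $F=\tilde f+\psi$, where $\tilde f(\bw):=\summ(f_n(w_n)-\frac{\delta_n}2\norm{w_n}^2)$. Both parts are convex, and the $n$th summand of $\tilde f$ has a $(\hk-1)\delta_n$-Lipschitz gradient. Since $w_{n,k}-u_{n,k}=\beta(v_{n,k}-v_{n,k-1})$, smoothness gives
\[
\tilde f(\bw_k)\le\tilde f(\bu_k)+\langle\nabla\tilde f(\bu_k),\bw_k-\bu_k\rangle+\frac{(\hk-1)\beta^2}{2}\norm{\bv_k-\bv_{k-1}}_\delta^2 .
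\]
Substitute $\bw_k=(1-\beta)\bw_{k-1}+\beta\bu^*+\beta(\bv_k-\bu^*)$ in the inner product. The convexity of $\tilde f$ and $\psi$ then yields
\begin{equation}\label{a:1}
\begin{split}
F(\bw_k)\le{}&(1-\beta)F(\bw_{k-1})+\beta\big[\tilde f(\bu^*)+\langle\nabla\tilde f(\bu_k),\bv_k-\bu^*\rangle+\psi(\bv_k)\big]\\
&+\frac{(\hk-1)\beta^2}{2}\norm{\bv_k-\bv_{k-1}}_\delta^2 .
\end{split}
\end{equation}

Let $\Delta_{0,k}:=\sumb g_{n,k}$, so that $\norm{\Delta_{0,k}}\le\lambda B\sqrt G$. For $n=1,\ldots,N$, \eqref{eq:y} gives
\[
g_{n,k}=h_{n,k}-\delta_nu_{n,k}+\delta_nv_{n,k}+\frac{1-\beta}{\beta}\delta_n(v_{n,k}-v_{n,k-1}).
\]
Hence \eqref{eq:kkt} says that $\bv_k=(v_{0,k},\ldots,v_{N,k})$ minimizes
\[
\psi(\bv)+\langle\nabla\tilde f(\bu_k),\bv\rangle+\sum_{n=0}^N\inp{\Delta_{n,k},v_n}+\frac{1-\beta}{2\beta}\norm{\bv-\bv_{k-1}}_\delta^2 .
\]
This function remains convex after subtracting $\frac{\delta_0}2\norm{v_0}^2+\frac1{2\beta}\norm{\bv}_\delta^2$. Comparing its values at $\bv_k$ and $\bu^*$, and multiplying by $\beta$, we get
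\begin{equation}\label{a:2}
\begin{split}
&\beta\big[\langle\nabla\tilde f(\bu_k),\bv_k-\bu^*\rangle+\psi(\bv_k)-\psi(\bu^*)\big]\\
&\le\beta\sum_{n=0}^N\inp{\Delta_{n,k},u_n^*-v_{n,k}}-\frac{\beta\delta_0}2\norm{u_0^*-v_{0,k}}^2\\
&\quad+\frac{1-\beta}2\norm{\bv_{k-1}-\bu^*}_\delta^2-\frac12\norm{\bv_k-\bu^*}_\delta^2-\frac{1-\beta}2\norm{\bv_k-\bv_{k-1}}_\delta^2 .
\end{split}
\end{equation}
Insert \eqref{a:2} into \eqref{a:1}. The coefficient of $\norm{\bv_k-\bv_{k-1}}_\delta^2$ is $-\frac12(1-\beta+\beta^2-\hk\beta^2)\le-\frac14$. By Young's inequality,
\begin{align*}
\inp{\Delta_{0,k},u_0^*-v_{0,k}}-\frac{\delta_0}2\norm{u_0^*-v_{0,k}}^2&\le{\cal E}\\
\beta\inp{\Delta_{n,k},v_{n,k-1}-v_{n,k}}-\frac{\delta_n}4\norm{v_{n,k}-v_{n,k-1}}^2&\le\frac{\beta^2}{\delta_n}\norm{\Delta_{n,k}}^2,\qquad n\ge1 .
\end{align*}
This proves \eqref{eq:step}. Without faulty workers, $\Delta_{0,k}=0$, and the argument applies with $\delta_0=0$.

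\section{Proof of Theorem \ref{th:1}}\label{ap:2}
Let $\Sigma:=T^{-1}\summ\sigma_n^2/\delta_n$ and $e_k:=\E\Phi_k-{\cal E}$. The vector $v_{n,k-1}$ is determined before the samples of slot $k$ are drawn, and it is square integrable by induction on \eqref{eq:step}. The inner products in \eqref{eq:step} thus have zero mean, so
\[
e_k\le(1-\beta_k)e_{k-1}+\beta_k^2\Sigma .
\]
Put $k_0=\lceil K/2\rceil$, $\tau_k=2/\beta_k$ and $A=e^{-K/(4\sqrt{\hk})}\Phi_0$. The stepsize equals $1/(2\sqrt{\hk})$ up to $k_0$, which gives $e_{k_0}\le A+2\Sigma/\tau_{k_0}$. For $k>k_0$ we have $\tau_k=\tau_{k-1}+1$ and
\[
\Big(1-\frac2{\tau_k}\Big)\frac4{\tau_k-1}+\frac4{\tau_k^2}\le\frac4{\tau_k}.
\]
By induction, $e_K\le A+4\Sigma/\tau_K\le A+8\Sigma/K$. Finally, $\bv_0=\bw_0$ and strong convexity give $\Phi_0\le2(F(\bw_0)-F(\bu^*))$.

\section{Proof of Lemma \ref{le:2}}\label{ap:3}
For a reliable worker, $\|h^1\|\le M$ by \eqref{eq:M}, and \eqref{eq:test} holds with $c^a=f_n(u^a)$ by \cite[Thm.~2.1.5]{Nesterov}.

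For a faulty worker, take its final accepted list. If it is empty, let $f_n=0$. Otherwise let $f_n=\varphi^*$, with the same scalars $c^a$ that the server used if a rejection occurred. The function $\varphi$ is $(1/L)$-strongly convex, so $f_n$ is convex with an $L$-Lipschitz gradient. By \eqref{eq:test}, the maximum in \eqref{eq:phi} at $h=h^b$ is attained by the $b$th term, whose gradient there is $u^b$. Hence $u^b\in\partial\varphi(h^b)$, that is, $\nabla f_n(u^b)=h^b$. In particular, $\norm{\nabla f_n(z)}\le M$. The vectors used after a rejection are gradients of $f_n$ by construction.

\section{Proof of Lemma \ref{le:3}}\label{ap:4}
Fix the execution of the stage and the functions of Lemma~\ref{le:2}. They are the same for all the runs of the stage. That they depend on the execution is harmless, because the argument below is deterministic. Each run coincides with a noiseless run of AFRPG with $Q$ reliable workers on
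\[
F_\lambda(\bw):=\sumq\pi_n\big(\hat f_n(w_n)+\lambda\norm{w_0-w_n}\big).
\]
This function is coercive. Let $\bu^\lambda$ be a minimizer, and let $g_n^\lambda:=\nabla\hat f_n(u_n^\lambda)$. Each $\nabla\hat f_n$ is $\hk\delta$-Lipschitz. The norm $\norm{\cdot}_\pi$ and its inner product involve the blocks $n=1,\ldots,Q$ only.

\emph{Accuracy of a run.}
The penalties vanish at the starting point $\bw_0$, and $\hat f_n(z)-\min\hat f_n\le M^2/(2\delta)$. Together with strong convexity, this gives
\begin{equation}\label{d:1}
\frac\delta2\norm{\bw_0-\bu^\lambda}_\pi^2\le F_\lambda(\bw_0)-F_\lambda(\bu^\lambda)\le\frac{NM^2}{2\delta}.
\end{equation}
Lemma~\ref{le:1} therefore yields
\[
\frac\delta2\Big(\norm{\bw_k-\bu^\lambda}_\pi^2+\norm{\bv_k-\bu^\lambda}_\pi^2\Big)\le\Phi_k\le(1-\beta)^k\frac{NM^2}{\delta}.
\]
Since $\pi_n\ge1/(2J)$, each of $v_{n,K}$, $v_{n,K-1}$, $w_{n,K-1}$, and hence $u_{n,K}$, lies within
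\[
\varrho:=2\sqrt{NJ}\,e^{-\beta(K-1)/2}\frac M\delta\le\frac{\eta}{6\hk\delta}
\]
of $u_n^\lambda$. By \eqref{eq:y},
\[
g_n-\nabla\hat f_n(u_{n,K})=\frac\delta\beta\big(v_{n,K}-(1-\beta)v_{n,K-1}-\beta u_{n,K}\big)
\]
which has norm at most $4\sqrt{\hk}\,\delta\varrho$. As $(4\sqrt{\hk}+2\hk)\delta\varrho\le\eta$, every run satisfies
\begin{equation}\label{d:2}
\|g_n-\nabla\hat f_n(v_{n,K})\|\le\eta,\qquad
\norm{\bg-\bg^\lambda}_\pi\le\sqrt N\eta\le\frac18\sqrt{\theta B}\,\lambda
\end{equation}
where the last step uses $\lambda\ge\lambda^{(0)}$.

\emph{Parts (a) and (b).}
By \eqref{eq:kkt}, $\sumq\pi_ng_n=0$ and $g_n/\lambda$ is a subgradient of the norm at $\hat w-v_{n,K}$. This proves (a). Define
\[
a_n:=\nabla\hat f_n(\hat w)+g_n-\nabla\hat f_n(v_{n,K})
\]
which is within $\eta$ of $\nabla\hat f_n(\hat w)$ by \eqref{d:2}. If $v_{n,K}=\hat w$, then $a_n=g_n$. Otherwise $g_n=\lambda(\hat w-v_{n,K})/\norm{\hat w-v_{n,K}}$, and the monotonicity of $\nabla\hat f_n$ gives $\inp{a_n-g_n,g_n}\ge0$. This proves (b).

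\emph{Dependence on $\lambda$.}
Let $\bs:=\bg^\lambda/\lambda$ and $\bs':=\bg^{\lambda'}/\lambda'$. Optimality of $\bu^\lambda$ means that $s_n$ is a subgradient of the norm at $u_0^\lambda-u_n^\lambda$ and $\sumq\pi_ns_n=0$. The same holds for $\lambda'$. Sum the monotonicity inequalities of these subgradients with weights $\pi_n$. The server blocks cancel, leaving $\langle\bs-\bs',\bu^\lambda-\bu^{\lambda'}\rangle_\pi\le0$. Since $\bg^\lambda-\bg^{\lambda'}=\lambda(\bs-\bs')+(\lambda-\lambda')\bs'$, we have
\[
\delta\|\bu^\lambda-\bu^{\lambda'}\|_\pi^2\le\langle\bg^\lambda-\bg^{\lambda'},\bu^\lambda-\bu^{\lambda'}\rangle_\pi
\le|\lambda-\lambda'|\,\|\bs'\|_\pi\|\bu^\lambda-\bu^{\lambda'}\|_\pi .
\]
By the Lipschitz continuity of the gradients,
\begin{equation}\label{d:3}
\|\bg^\lambda-\bg^{\lambda'}\|_\pi\le\hk\frac{|\lambda-\lambda'|}{\lambda'}\|\bg^{\lambda'}\|_\pi .
\end{equation}

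\emph{Part (c).}
By \eqref{d:1}, $\|\bg^\lambda\|_\pi\le(1+\hk)\sqrt NM\le\frac23\sqrt{\theta B}\,\lambda^{(I)}$ for every $\lambda$. With \eqref{d:2}, the run at $\lambda^{(I)}$ is light, so the search selects a light run.

Suppose that it selects $\lambda=\lambda^{(i)}$ with $i\ge1$. Then the run at $\lambda'=\lambda^{(i-1)}\ge\frac89\lambda$ was executed and was not light, so $\|\bg^{\lambda'}\|_\pi\ge\frac78\sqrt{\theta B}\,\lambda'$ by \eqref{d:2}. By \eqref{d:3}, $\|\bg^\lambda\|_\pi\ge\frac78\|\bg^{\lambda'}\|_\pi$. A further use of \eqref{d:2} gives
\[
\norm{\bg}_\pi\ge\Big(\frac78\cdot\frac78\cdot\frac89-\frac18\Big)\sqrt{\theta B}\,\lambda\ge\frac12\sqrt{\theta B}\,\lambda .
\]

\section{Proof of Lemma \ref{le:4}}\label{ap:5}
\emph{The weights stay positive.}
In every frame, $\sumq q_n=B$ and $\sumq\pi_n=N$. By \eqref{eq:kkt}, $\rho_n\in[0,1]$, so $0\le b_n\le\theta$ and $o_nb_n\le\theta^2$. Since $b_n\ge0$, the normalizing factor satisfies $c\le1$. Thus $o_n$ starts at $B/N\le1$ and grows by at most $\theta^2$ per frame. Hence $o_n\le J$ and $\pi_n=1/(1+o_n)\ge1/(2J)$ in all $J$ frames, and Lemma~\ref{le:3} applies to each of them.

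\emph{One frame.}
Drop the frame index, and define
\[
X:=\sumb\frac{\pi_n^2\rho_n}{q_n+\theta},\qquad Y:=\summ\pi_n\rho_n,\qquad{\cal C}:=\{n\le N:a_n\ne g_n\}.
\]
By Lemma~\ref{le:3}(b) and (c), $\sum_{n\in{\cal C}}\pi_n\le\theta B$. By Lemma~\ref{le:3}(a),
\begin{equation}\label{e:0}
\summ a_n=\summ(a_n-\pi_ng_n)-\sumb\pi_ng_n .
\end{equation}
Let $m_n=q_n$ for reliable $n\notin{\cal C}$, let $m_n=1$ for $n\in{\cal C}$, and let $m_n=q_n+\theta$ for faulty $n$. Then
\[
\sumq m_n=B+\sum_{n\in{\cal C}}\pi_n+\theta B\le(1+2\theta)B .
\]
Every reliable $n$ satisfies
\[
\frac{\norm{a_n-\pi_ng_n}^2}{m_n}\le\norm{a_n}^2-\pi_n\norm{g_n}^2 .
\]
Indeed, this is an equality for $n\notin{\cal C}$. For $n\in{\cal C}$, it follows from $\inp{a_n,g_n}\ge\norm{g_n}^2$ and $\pi_n^2\le\pi_n$. Applying the Cauchy--Schwarz inequality with weights $m_n$ to \eqref{e:0} now gives
\begin{equation}\label{eq:key}
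\Big\|\summ a_n\Big\|^2\le(1+2\theta)B\Big(\summ\norm{a_n}^2+\lambda^2(X-Y)\Big).
\end{equation}
Lemma~\ref{le:3}(b) also implies $\norm{g_n}\le\norm{a_n}$, so
\begin{equation}\label{e:1}
\lambda^2Y\le\summ\norm{a_n}^2 .
\end{equation}

\emph{The sum of $X-Y$ over the frames.}
Let $\ell:=\ln(eQ/B)$, and consider
\[
\Psi:=-\summ\ln\pi_n-\sumb\ln q_n=\sumq\ln(1+o_n)-\sumb\ln o_n\ \ge0 .
\]
Initially, $\Psi=N\ln(Q/N)+B\ln(Q/B)\le B\ell$. Multiplying $o_n$ by $1+b_n$ changes the term of a reliable worker by
\[
\ln(1+q_nb_n)\le q_nb_n\le\frac{\theta^2}{1+\theta}\,\pi_n\rho_n
\]
and the term of a faulty worker by
\[
\ln\frac{1+q_nb_n}{1+b_n}\le-\frac{\pi_nb_n}{1+b_n}\le-\frac{\theta^2}{1+\theta}\cdot\frac{\pi_n^2\rho_n}{q_n+\theta}.
\]
After all the $o_n$ are multiplied by $c$, $\Psi$ is a convex function of $\ln c$ with derivative $\sumq q_n-B$. The normalization in \eqref{eq:mw} minimizes this function, so it does not increase $\Psi$. Summing over the frames gives
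\begin{equation}\label{e:2}
\sumj(X_j-Y_j)\le\frac{1+\theta}{\theta^2}B\ell\le\Gamma:=\frac{2B\ell}{\theta^2}.
\end{equation}

\emph{Averaging.}
Let $P^2:=\sumj\frac{\omega_j}N\summ\norm{a_{n,j}}^2$. We claim that
\begin{equation}\label{e:3}
\Gamma/W\le N(\theta P^2+J\eta^2).
\end{equation}
If $\lambda_j=\lambda^{(0)}$ for some $j$, then $\Gamma/W\le\Gamma(\lambda^{(0)})^2=128N\ell\eta^2/\theta^3\le NJ\eta^2$.

Otherwise, Lemma~\ref{le:3}(c) gives $\sumq\pi_n\rho_n\ge\theta B/4$ in every frame. For faulty $n$, use
\[
\pi_n\le\frac\theta8+\frac{2\pi_n^2}{\theta}\le\frac\theta8+\frac4\theta\cdot\frac{\pi_n^2}{q_n+\theta}
\]
to obtain $\theta B/4\le Y_j+\theta B/8+4X_j/\theta$. Hence $X_j+Y_j\ge\theta^2B/32$, and the choice of $J$ gives $\sumj(X_j+Y_j)\ge3\Gamma/\theta$. Subtracting \eqref{e:2} yields $\sumj Y_j\ge\Gamma/\theta$. By \eqref{e:1}, $\sumj Y_j\le WNP^2$, which proves \eqref{e:3}.

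Now average \eqref{eq:key} with the weights $\omega_j$, noting that $\omega_j\lambda_j^2=1/W$. By \eqref{e:2} and \eqref{e:3},
\[
\sumj\omega_j\Big\|\frac1N\summ a_{n,j}\Big\|^2\le(1+2\theta)^2\frac BN\big(P^2+J\eta^2\big).
\]
Each $a_{n,j}$ is within $\eta$ of $\nabla\hat f_n(\hat w_j)$, so Minkowski's inequality gives
\[
\hat S\le\eta+(1+2\theta)\sqrt{B/N}\,\big(\hat P+\eta+\sqrt J\eta\big).
\]
Finally, $(1+2\theta)^2B/N\le(1+\gamma/6)^2(1-\gamma)\le1$. The terms in $\eta$ thus sum to at most $3\sqrt J\eta=\theta r_t$.

\section{Proof of Theorem \ref{th:2}}\label{ap:6}
Strong convexity gives $\mu\norm{w-w^*}\le\|\nabla\bar f(w)\|$ and $2\mu(\bar f(w)-\bar f(w^*))\le\|\nabla\bar f(w)\|^2$ for all $w$. Averaging over the $\hat w_j$ and using Jensen's inequality proves \eqref{eq:th2b}.

We prove \eqref{eq:th2} by induction, with the hypothesis that the center of stage $t$ satisfies
\begin{equation}\label{f:1}
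\mu\norm{z-w^*}\le(1+\epsilon)S_*+2r_t .
\end{equation}
This holds for $t=1$. For $t>1$, it follows from \eqref{eq:th2} and \eqref{eq:th2b} at stage $t-1$. Assumption~\ref{as:6} at $w^*$ gives $\norm{\nabla f_n(w^*)}\le\sqrt N\zeta$ for reliable $n$. Hence \eqref{f:1} implies \eqref{eq:M}, and Lemma~\ref{le:4} applies.

Since $\langle\nabla\bar f(w),w-w^*\rangle\ge0$, every $w$ satisfies
\[
\|\nabla\bar f(w)\|\le\|\nabla\bar f(w)+\delta(w-w^*)\|\le\|\nabla\bar f(w)+\delta(w-z)\|+\delta\norm{z-w^*}.
\]
Therefore $S_t\le U:=\hat S+\delta\norm{z-w^*}$. The common regularizer does not change the variance of the reliable gradients, so
\[
\hat P^2\le\hat S^2+\zeta^2+\chi^2S_t^2\le\zeta^2+(1+\chi^2)U^2 .
\]
Multiplying by $B/N$ gives $(B/N)\hat P^2\le\gamma S_*^2+(1-\gamma)U^2$. By Lemma~\ref{le:4}, \eqref{f:1} and $\delta=\theta\mu$,
\begin{equation}\label{f:2}
U\le(1+2\theta)\sqrt{\gamma S_*^2+(1-\gamma)U^2}+\theta(1+\epsilon)S_*+3\theta r_t .
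\end{equation}
If $U\le S_*$, then \eqref{eq:th2} holds. Otherwise, the square root is at most
\[
U-\frac{\gamma(U^2-S_*^2)}{2U}\le U-\frac\gamma2(U-S_*)
\]
and \eqref{f:2} gives $\frac\gamma2(U-S_*)\le2\theta U+\theta(1+\epsilon)S_*+3\theta r_t$. With $\theta=\gamma\epsilon/12$, this reads
\[
\Big(1-\frac\epsilon3\Big)U\le\Big(1+\frac{\epsilon(1+\epsilon)}6\Big)S_*+\frac\epsilon2r_t
\le\Big(1-\frac\epsilon3\Big)\big((1+\epsilon)S_*+r_t\big)
\]
where the last step uses $\epsilon\le1$. This proves \eqref{eq:th2}.

It remains to count the rounds. Let $\Lambda:=\ln(\kappa QM/(\theta r_t))$. Stage $t$ has $J={\cal O}(\theta^{-5}\Lambda)$ frames. Since $I={\cal O}(\hk\Lambda)$, each frame has at most $1+\lceil\log_2(I+1)\rceil={\cal O}(\Lambda)$ runs. Each run has $K={\cal O}(\sqrt{\kappa/\theta}\,\Lambda)$ slots. The stage therefore takes ${\cal O}(\theta^{-11/2}\sqrt\kappa\,\Lambda^3)$ rounds.

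By \eqref{eq:th2}, $\lceil\log_2(\mu R/\xi)\rceil$ stages suffice. In all of them, $r_t\ge\xi/2\ge\epsilon S_*/2$. Also $\sqrt N\zeta\le NS_*$, because $\zeta^2=\gamma NS_*^2/B$. Thus $M/r_t\le2(N+2\kappa)/\epsilon+2\kappa$, and $\Lambda={\cal O}(\ln(\kappa Q/(\gamma\epsilon)))$. This proves \eqref{eq:rounds}.

\section{Proof of Theorem \ref{th:3}}\label{ap:7}
Take $d=1$. Split the workers into groups ${\cal A}_+$ and ${\cal A}_-$ of size $B$, and a group ${\cal A}_0$ of size $N-B$. Assign a loss to every worker, and let all of them follow the protocol. In instance $\pm$, the reliable set is ${\cal A}_0\cup{\cal A}_\pm$. The output has the same distribution in both instances. Moreover, any number has average squared distance at least $D^2$ from two points that are $2D$ apart.

\emph{Part (a).}
Let $f_0(w)=\frac{\delta_0}2w^2$, and let every $p_n$ be the Huber function with derivative $\sqrt G\max\{-1,\min\{1,w\}\}$. Let $f_n(w)=\frac{\delta_n}2(w-s_nm)^2$, where $s_n=-1$ on ${\cal A}_-$ and $s_n=1$ elsewhere. Consider
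\[
u_0^*=\frac{\lambda\sqrt G\,(N-B\pm B)}{\delta_0},\qquad u_n^*=s_n\Big(m-\frac{\lambda\sqrt G}{\delta_n}\Big).
\]
For large $m$, we have $p_n'(u_0^*-u_n^*)=-s_n\sqrt G$, so $\nabla F(\bu^*)=0$ in instance $\pm$. The two values of $u_0^*$ are $2\lambda B\sqrt G/\delta_0$ apart, and $F(\bw)-F(\bu^*)\ge\frac{\delta_0}2(w_0-u_0^*)^2$. The expected gap, averaged over the two instances, is therefore at least ${\cal E}$.

\emph{Part (b).}
Take $z_0=0$, $\nu:=B/(N-B)$ and $\alpha:=\nu\chi^2$. Then $\gamma>0$ gives $\alpha<1$, and $(1-\alpha)S_*^2=\nu\zeta^2$. Choose quadratic losses with
\[
f_n'(w)=\begin{cases}(1-\alpha)\mu w,&n\in{\cal A}_0\\(1+\chi^2)\mu w\mp NS_*/B,&n\in{\cal A}_\pm .\end{cases}
\]
They are convex, and their derivatives are $L$-Lipschitz because $\kappa\ge1+\chi^2$. In instance $\pm$, $\bar f'(w)=\mu w\mp S_*$, so $|w^*|=S_*/\mu\le R$. The variance of the reliable gradients is
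\[
\frac1\nu\big(\bar f'(w)-(1-\alpha)\mu w\big)^2=\frac1\nu\big(\alpha\bar f'(w)\mp(1-\alpha)S_*\big)^2
\le\frac{\alpha\bar f'(w)^2+(1-\alpha)S_*^2}{\nu}=\chi^2\bar f'(w)^2+\zeta^2
\]
by the convexity of the square. Thus Assumptions \ref{as:5} and \ref{as:6} hold. The three quantities in the statement all equal $\E(\mu w\mp S_*)^2$, whose average over the two instances is at least $S_*^2$.

\begin{thebibliography}{99}
\bibitem{Konecny} J.~Kone\v{c}n\'y, B.~McMahan, and D.~Ramage, ``Federated optimization: Distributed optimization beyond the datacenter,'' arXiv:1511.03575, 2015.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{RSA} L.~Li, W.~Xu, T.~Chen, G.~B. Giannakis, and Q.~Ling, ``RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets,'' in \emph{Proc. AAAI}, 2019.

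\bibitem{FRPG} Y.~Dong, G.~B. Giannakis, T.~Chen, J.~Cheng, M.~J. Hossain, and V.~C.~M. Leung, ``Communication-efficient Byzantine-resilient federated learning over heterogeneous datasets,'' arXiv:2006.09992, 2020.

\bibitem{Dong26} Y.~Dong, ``Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning,'' arXiv:2611.22929, 2026.

\bibitem{Bucketing} S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.

\bibitem{NNM} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. AISTATS}, 2023.

\bibitem{Allouah} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' in \emph{Proc. NeurIPS}, 2023.

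\bibitem{Ruan} B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.

\bibitem{Jambulapati} A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian, ``Robust regression revisited: Acceleration and improved estimation rates,'' arXiv:2106.11938, 2021.

\bibitem{Shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.

\bibitem{Gaucher} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.

\bibitem{VG} A.~Vasin and A.~Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.

\bibitem{VTG} A.~Vasin, A.~Tyurin, and A.~Gasnikov, ``Adaptive first-order methods with composite gradient error,'' arXiv:2610.24863, 2026.

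\bibitem{Tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets, ``LongTails: Automated research in optimization,'' arXiv:2611.13872, 2026.

\bibitem{Tseng} P.~Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.

\bibitem{GL} S.~Ghadimi and G.~Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework,'' \emph{SIAM J. Optim.}, vol.~22, no.~4, 2012.

\bibitem{Stich} S.~U. Stich, ``Unified optimal analysis of the (stochastic) gradient method,'' arXiv:1907.04232, 2019.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.

\bibitem{Kardam} G.~Damaskinos, E.~M. El~Mhamdi, R.~Guerraoui, R.~Patra, and M.~Taziki, ``Asynchronous Byzantine machine learning (the case of SGD),'' in \emph{Proc. ICML}, 2018.

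\bibitem{Farhadkhani} S.~Farhadkhani, R.~Guerraoui, L.-N. Hoang, and O.~Villemaud, ``An equivalence between data poisoning and Byzantine gradient attacks,'' in \emph{Proc. ICML}, 2022.

\bibitem{CSV} M.~Charikar, J.~Steinhardt, and G.~Valiant, ``Learning from untrusted data,'' in \emph{Proc. STOC}, 2017.

\bibitem{Sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart, ``Sever: A robust meta-algorithm for stochastic optimization,'' in \emph{Proc. ICML}, 2019.

\bibitem{HLZ} S.~B. Hopkins, J.~Li, and F.~Zhang, ``Robust and heavy-tailed mean estimation made simple, via regret minimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{ZJS} B.~Zhu, J.~Jiao, and J.~Steinhardt, ``Robust estimation via generalized quasi-gradients,'' \emph{Inf. Inference}, vol.~11, no.~2, 2022.

\bibitem{Rockafellar} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol.~14, no.~5, 1976.
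\end{thebibliography}
\end{document}
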